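# How Far Can the Spectral Mirror Be Improved? A Sharp Threshold for Mixtures of Many Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the subspace spanned by a uniform mixture of $k$ random linear classifiers in $\mathbb R^d$ from $n$ labeled Gaussian samples, when $k\to\infty$ and $k\le d^{1/2-\delta}$. We find a sharp threshold at $n_*=k^3d/a_3^2$, where $a_3$ is the third Hermite coefficient of the response. Below $(1-\epsilon)n_*$, low-degree estimators do no better than recovering one direction out of $k$. Above $(1+\epsilon)n_*$, a spectral algorithm recovers the whole subspace. The SpectralMirror algorithm of Sun, Ioannidis and Montanari recovers exactly the fraction $(1-\pi n_*/n)_+$. Its threshold can therefore be lowered by a factor of $\pi$, and low-degree methods cannot lower it further, although the information-theoretic sample size is of order $k^2d$.

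## 1. Introduction

Moment methods give provable guarantees for mixture models, often at a high price in samples. For mixtures of linear classifiers, Sun, Ioannidis and Montanari (2014) proposed a way to avoid this price. Their algorithm, SpectralMirror, first estimates one direction $\hat r$ in the span $U$ of the $k$ classifiers. It then multiplies each label by $\operatorname{sgn}\langle\hat r,X\rangle$ and diagonalizes the covariance matrix weighted by these 'mirrored' labels. For a fixed mixture, their sample size is linear in the dimension $d$, and they suggest that little can be gained over it without further structure.

This leaves three questions.

*Number of components.* The constant in front of $d$ is not specified. How does it grow with $k$?

*Choice of the mirror.* The sign function is one of many possible transformations, and the weighted covariance is one of many possible statistics. How much is lost by these choices?

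*Computational barriers.* Parameter counting shows that $n$ must grow with $d$. It does not tell us whether efficient methods need more data than exhaustive search.

In this paper we study these questions for random classifiers with equal weights. The answers are governed by one number, $n_*=k^3d/a_3^2$, whose origin is as follows. Each classifier has weight $1/k$ and correlation $k^{-1/2}$ with $\hat r$. With the best mirror, it contributes a spike of size $|a_3|k^{-3/2}$ to the weighted covariance, and the spike becomes visible when it exceeds $\sqrt{d/n}$.

Our main result is that this calculation gives a barrier, with the exact constant, for a class of estimators that contains all low-degree polynomials. We also prove that SpectralMirror starts to work at $\pi n_*$, and that mirroring twice recovers all of $U$ just above $n_*$.

### 1.1 Technical contribution and related work

Sedghi et al. (2016) and Chen et al. (2022) give moment algorithms for mixtures of classifiers. The last step of our algorithm uses a slice of the third-order tensor of Sedghi et al. Diakonikolas et al. (2023) prove statistical query lower bounds using spherical designs, whose vectors are linearly dependent. Our classifiers are nearly orthonormal.

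Sharp thresholds for weighted covariance matrices go back to Lu and Li (2020) and Mondelli and Montanari (2019). For a fixed number of indices, see Troiani et al. (2025) and Krzakala et al. (2026). The work closest to our phenomenon is on the specialization transition. Aubin et al. (2018) and Defilippis et al. (2026) exhibit large gaps between message passing and Bayes-optimal estimation in committee machines and additive models, sending the width to infinity after $d$. Here $k$ may grow polynomially with $d$, and the lower bound is not tied to message passing.

Low-degree bounds for testing, such as those of Latourelle-Vigeant and Misiakiewicz (2026), cannot locate $n_*$, because the labels are visibly correlated with the features once $n\gg kd$. We therefore follow the cumulant approach to estimation of Schramm and Wein (2022). Sohn and Wein (2025) made it sharp for spiked Wigner matrices of growing rank, and introduced dual certificates, which Fu et al. (2026) developed further.

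Our proof adds two ingredients. The first is a cumulant bound for binary labels that loses only a factor $1+\eta+O(\eta^2)$ per sample, for arbitrarily small $\eta$. It covers noiseless classifiers and non-polynomial statistics. The second is a positivity argument that dominates the cumulants of $k$ dependent vectors by the moments of a single Gaussian vector. This leaves a two-replica calculation of the kind used for testing by Kunisky et al. (2019). To our knowledge, no sharp low-degree threshold was previously known for mixtures of a growing number of classifiers.

Low-degree bounds are evidence of computational hardness and not a proof of it. For problems where they mislead, see Koehler and Mossel (2022) and Mao (2026).

## 2. Problem Formulation

### 2.1 Model

The profiles $u_1,\dots,u_k$ are i.i.d. $\mathcal N(0,I_d/d)$. Given the profiles, the pairs $(X_i,Y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, are i.i.d., with $X_i\sim\mathcal N(0,I_d)$ and

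$$\Pr(Y_i=+1\mid X_i)=\frac1k\sum_{\ell=1}^kf(\langle u_\ell,X_i\rangle).$$

The response $f:\mathbb R\to[0,1]$ is fixed and measurable, with $f(-z)=1-f(z)$. Put $g=2f-1$ and $h(x)=k^{-1}\sum_\ell g(\langle u_\ell,x\rangle)$.

Let $G$ be standard normal and $\mathrm{He}_j$ the monic Hermite polynomials. We define

$$a_j=\mathbb E[g(G)\mathrm{He}_j(G)],\qquad n_*=k^3d/a_3^2,$$

and assume $a_1a_3\ne0$. This holds for all responses allowed by Sun et al., which are analytic, non-decreasing and strictly concave on $[0,\infty)$. Indeed, in that case $a_1=\mathbb Eg'(G)>0$ and $a_3=\mathrm{Cov}(g'(G),G^2)<0$. It also holds for noiseless classifiers, $g=\operatorname{sgn}$, for which $n_*=\frac\pi2k^3d$.

Throughout, $\delta\in(0,1/2)$ is fixed and

$$d\to\infty,\qquad k\to\infty,\qquad k\le d^{1/2-\delta}.$$

### 2.2 Subspace Estimation and Estimators of Low Order

Let $V=[u_1,\dots,u_k]$, let $U$ be its column span, and let $P_U$ be the orthogonal projector onto $U$. For a $k$-dimensional estimate $\hat U$, we use the largest principal angle $d_P(U,\hat U)$ and the overlap

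$$\mathrm{ov}(\hat U)=k^{-1}\operatorname{tr}(P_{\hat U}P_U)\in[0,1].$$

Let $\nu$ be the law of a standard Gaussian vector paired with an independent uniform sign. A matrix-valued statistic $F$ has **order $D$** if it is a sum of functions in $L^2(\nu^n)$, each depending on at most $D$ samples. This is a version of the samplewise degree of Brennan et al. (2021).

The class contains every polynomial of degree $D$ and every U-statistic of order $D$ with a square-integrable kernel. The statistic may depend on $f$ and $k$.

### 2.3 Technical Preliminary

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $L^p$ norms. Matrix-valued functions are measured in the Frobenius norm. Constants $C,c$ do not depend on $d,k,n,D$.

Let $a_j(z,\sigma)=\mathbb E[g(z+\sigma G)\mathrm{He}_j(G)]$. Since $g$ is odd and $|g|\le1$,

$$|a_j(z,\sigma)|\le\sqrt{j!},\qquad a_j(-z,\sigma)=(-1)^{j+1}a_j(z,\sigma).\tag{1}$$

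Differentiating the Gaussian density shows that $a_j(z,\sigma)$ has bounded derivatives of each order for $\sigma\in[\frac12,2]$, and that $\partial_za_j=a_{j+1}/\sigma$. In this range, therefore,

$$a_0(z,\sigma)=O(|z|),\qquad a_2(z,\sigma)=z\big(a_3+O(|\sigma-1|+z^2)\big).\tag{2}$$

We use three standard facts. See Janson (1997) for the first two, and Davidson and Szarek (2001) for the third.

*Diagram formula.* Let $\xi_0,\dots,\xi_m$ be jointly Gaussian and standard, with correlations $\rho_{ab}$. For polynomials $\phi_a$,

$$\mathbb E\prod_a\phi_a(\xi_a)=\sum_\Gamma\prod_a\mathbb E[\phi_a(G)\mathrm{He}_{\deg a}(G)]\prod_{a<b}\frac{\rho_{ab}^{\Gamma_{ab}}}{\Gamma_{ab}!}.\tag{3}$$

The sum is over loopless multigraphs on $\{0,\dots,m\}$, with edge multiplicities $\Gamma_{ab}$. The joint cumulant is the same sum restricted to connected $\Gamma$.

*Hypercontractivity.* A polynomial $Q$ of degree $j$ in Gaussian variables satisfies $\|Q\|_p\le p^{j/2}\|Q\|_2$ for $p\ge2$.

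*Gaussian matrices.* For $m\ge q$, the singular values of an $m\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$. In particular, $\|V^TV-I\|=O_P(\sqrt{k/d})$.

## 3. Subspace Estimation

### 3.1 Two Mirror Algorithms

We first recall SpectralMirror. On the first half of the data, it computes the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of the features, and the average $\hat r$ of $Y_i\hat\Sigma^{-1}(X_i-\hat\mu)$. On the second half, it computes the average $\hat Q$ of

$$Y_i\operatorname{sgn}\langle\hat r,X_i\rangle\,\hat\Sigma^{-1/2}(X_i-\hat\mu)(X_i-\hat\mu)^T\hat\Sigma^{-1/2}.$$

It selects the $k$ eigenvalues of $\hat Q$ furthest from the median, multiplies their eigenvectors by $\hat\Sigma^{-1/2}$, and returns the span.

Our variant has two parameters: a fraction $s\in(0,1/2)$, and a bounded odd function $\psi$ with $\mathbb E\psi(G)^2=1$ and $b_\psi:=\mathbb E[G\psi(G)]>0$.

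> **Algorithm 1: DoubleMirror**
>
> 1. Split the data into batches $I_1,I_2,I_3$ of sizes $n_1=n_3=\lfloor sn\rfloor$ and $n_2=n-2n_1$.
> 2. Let $\hat r$ be the average of $Y_iX_i$ over $I_1$. Set $e=\hat r/\|\hat r\|$ and $P=I-ee^T$.
> 3. Set $Z_i=Y_i\psi(\langle e,X_i\rangle)$ and $M=(n_2d)^{-1/2}\sum_{i\in I_2}Z_iP(X_iX_i^T-I)P$.
> 4. Let $o_1=e$. Let $o_2,\dots,o_k$ be orthonormal eigenvectors for the $k-1$ eigenvalues of $M$ of largest modulus.
> 5. For $a,b\in[k]$, let $\hat T_{ab}\in\mathbb R^d$ be the average over $I_3$ of
> $$Y_i\big[(\langle o_a,X_i\rangle\langle o_b,X_i\rangle-\mathbf 1_{a=b})X_i-\langle o_a,X_i\rangle o_b-\langle o_b,X_i\rangle o_a\big].$$
> 6. Return the span of the top $k$ left singular vectors of the $d\times k^2$ matrix $\hat T$.

**First mirror.** (Lines 2–4) We replace the sign by $\psi$. A normalized truncation of the identity makes $b_\psi$ arbitrarily close to $1$, whereas $b_{\operatorname{sgn}}^2=2/\pi$.

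**Second mirror.** (Lines 5–6) We mirror again, using all $k$ directions found so far. This turns partial recovery into full recovery.

The algorithm runs in time $O(nd^2)$ and does not use $f$.

### 3.2 Main Results

**Theorem 1.** *Fix $\epsilon>0$ and let $n\le(1-\epsilon)n_*$. Suppose that $D\log d=o(k)$ and $1\le D\le d^{\delta/12}$. Then*

$$\inf_{F\text{ of order }D}\ \mathbb E\|F-P_U\|_F^2\ \ge\ k-1-o(1).$$

The zero estimator has error $k$. The projector onto a single direction of $U$, such as the population mirroring direction, has error $k-1$. Thus, below $n_*$, low-order estimators gain nothing over the first step of SpectralMirror. By contrast, a subspace with overlap $q$ yields the error $k(1-q^2)$, through $F=qP_{\hat U}$. The theorem allows $D\gg\log d$ when $k\gg\log^2d$, and polynomially large $D$ when $k$ is polynomially large.

**Theorem 2.** *If $n/n_*\to\alpha\in(0,\infty)$, the output of SpectralMirror satisfies*

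$$\mathrm{ov}(\hat U)\to(1-\pi/\alpha)_+\quad\text{in probability}.$$

**Theorem 3.** *Let $n/n_*\to\alpha\in(1,\infty)$, and choose $s,\psi$ with $\alpha(1-2s)b_\psi^2>1$. The output of DoubleMirror satisfies*

$$\sin d_P(U,\hat U)=O_P\big(k^{-1/2}+k/\sqrt d\big)=o_P(1).$$

The factor $\pi$ is the product of a factor $2$, lost by halving the data, and a factor $\pi/2$, lost by taking signs. The barrier at $n_*$ is not information-theoretic, as the next result shows. It is proved in Appendix D.

**Proposition 1.** *If $n/(k^2d)\to\infty$, some estimator has overlap tending to $1$ in probability. If $n/(k^2d)\to0$, every estimator has overlap tending to $0$ in probability.*

## 4. Proof of Theorem 1

We begin by removing the direction that is easy to learn. Let

$$\bar u=\frac1k\sum_\ell u_\ell,\qquad v_\ell=u_\ell-\bar u,\qquad\Theta=\sum_\ell v_\ell v_\ell^T-\frac{k-1}dI.$$

The $v_\ell$ are jointly independent of $\bar u$, and $\mathbb E\Theta=0$. Moreover,

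$$P_U-\Theta=(P_U-VV^T)+k\bar u\bar u^T+\tfrac{k-1}dI.$$

The three terms have mean squared Frobenius norms $k(k+1)/d$, $1+2/d$ and $(k-1)^2/d$. Hence $\mathbb E\|P_U-\Theta\|_F^2\to1$. It therefore suffices to prove, uniformly in $F$, that

$$\mathbb E\langle F,\Theta\rangle\le o(1)\,(\mathbb E\|F\|_F^2)^{1/2}.\tag{4}$$

Indeed, (4) gives $\mathbb E\langle F,P_U\rangle\le(1+o(1))(\mathbb E\|F\|_F^2)^{1/2}$, and the theorem follows by expanding the square.

Fix $\eta\in(0,1/2)$ with $(1-\epsilon)(1+\eta)^4<1-\eta$. For fixed points $x_1,\dots,x_m$, let $\kappa_m(x_1,\dots,x_m)$ be the joint cumulant of $\Theta,h(x_1),\dots,h(x_m)$, conditional on $\bar u$. It is a $d\times d$ matrix. Its norm $\|\kappa_m\|_2$ is taken over independent standard Gaussian $x_1,\dots,x_m$.

Since $|h|\le1$, the expression of cumulants through moments gives the crude bound

$$\|\kappa_m(x_1,\dots,x_m)\|_F\le e^{CD\log d},\qquad m\le D.\tag{5}$$

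**Lemma 1.** *Uniformly over $F$ of order $D$,*

$$\big(\mathbb E\langle F,\Theta\rangle\big)^2\le(1+o(1))\,\mathbb E\|F\|_F^2\sum_{m=1}^D\frac1{m!}\Big(\frac n{1-\eta}\Big)^m\mathbb E\|\kappa_m\|_2^2.$$

The proof is in Appendix A.

To bound the cumulants, fix $\bar u$ and choose coordinates in which it lies on the first axis. Write $x^{(1)}$ for the first coordinate of $x$, and set $\omega=x/\|x\|$ and $\tau^2=1-1/k$. Let $\theta_2=\tau^{-2}$, and $\theta_j=2$ for $j\ge3$. Define

$$c_j(x)=a_j\big(\langle\bar u,x\rangle,\tau\|x\|/\sqrt d\big),\qquad\bar c_j(x)=\theta_j|c_j(x)|\operatorname{sgn}(x^{(1)})^{j+1}.$$

With $L=16D$ and independent standard Gaussian vectors $w,w',x$, put

$$\phi(x;w)=\sum_{j=2}^L\frac{\bar c_j(x)}{j!}\mathrm{He}_j(\langle w,\omega\rangle),$$

$$K=\mathbb E_x[\phi(x;w)\phi(x;w')],\qquad J=\langle ww^T-I,\,w'w'^T-I\rangle.$$

The following lemma replaces the $k$ profiles by the single vector $w$.

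**Lemma 2.** *For large $d$, every $\bar u$, and $1\le m\le D$,*

$$\|\kappa_m\|_2^2\le2k^{2-2m}d^{-2}\,\mathbb E_{w,w'}[JK^m]+4d^{-4D}.$$

*Proof.* The variables $\xi_\ell(\omega)=\sqrt d\,\langle v_\ell,\omega\rangle/\tau$ are standard Gaussian, with

$$\mathbb E[\xi_\ell(\omega)\xi_{\ell'}(\omega')]=R_{\ell\ell'}\langle\omega,\omega'\rangle,\qquad R=\tau^{-2}(I-\mathbf 1\mathbf 1^T/k).$$

As a function of $\xi_\ell(\omega)$, the variable $g(\langle u_\ell,x\rangle)$ has Hermite coefficients $c_j(x)$. For a unit vector $\omega_0$, we have $\omega_0^T\Theta\omega_0=(\tau^2/d)\sum_\ell\mathrm{He}_2(\xi_\ell(\omega_0))$. Formula (3) thus leads to the series

$$\frac{\tau^2}{dk^m}\sum_\Gamma\Lambda(\Gamma)\,T_\Gamma\prod_{a=1}^mc_{\deg a}(x_a)\tag{6}$$

for $\kappa_m$. Here $\Gamma$ runs over connected multigraphs in which vertex $0$ has degree two. The scalar $\Lambda(\Gamma)$ and the symmetric matrix $T_\Gamma$ are defined by

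$$\Lambda(\Gamma)=\sum_{\ell_0,\dots,\ell_m}\prod_{a<b}R_{\ell_a\ell_b}^{\Gamma_{ab}},\qquad\omega_0^TT_\Gamma\omega_0=2\prod_{a<b}\frac{\langle\omega_a,\omega_b\rangle^{\Gamma_{ab}}}{\Gamma_{ab}!}.$$

Let $\kappa_m^L$ be the part of (6) in which all degrees are at most $L$. Appendix B justifies the expansion and shows that

$$\|\kappa_m-\kappa_m^L\|_2^2\le2d^{-4D}.\tag{7}$$

We first bound $\Lambda(\Gamma)$. Since $R\mathbf 1=0$, it vanishes if $\Gamma$ has a vertex of degree one. This is the benefit of conditioning on $\bar u$.

Otherwise, sum out the vertices $a\ge1$ of degree two, one at a time. Since $R^2=\tau^{-2}R$, each step merges two edges and produces a factor $\tau^{-2}$. In the remaining connected graph, keep a spanning tree and bound all other edges, including loops, by $1$. Each row of $R$ has absolute sum $2$, so

$$|\Lambda(\Gamma)|\le k\prod_{a=1}^m\theta_{\deg a}.\tag{8}$$

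Next, expand $\|\kappa_m^L\|_2^2$ over pairs $\Gamma,\Gamma'$. The inner product $\langle T_\Gamma,T_{\Gamma'}\rangle$ is a polynomial in the coordinates of $\omega_1,\dots,\omega_m$ with nonnegative coefficients. For each monomial, the expectation factorizes over the vertices. A vertex of degrees $j$ in $\Gamma$ and $j'$ in $\Gamma'$ contributes $\mathbb E[c_jc_{j'}\omega^\gamma]$, for a multi-index with $|\gamma|=j+j'$. We claim that

$$\theta_j\theta_{j'}\big|\mathbb E[c_jc_{j'}\omega^\gamma]\big|\le\mathbb E[\bar c_j\bar c_{j'}\omega^\gamma].\tag{9}$$

The coefficients depend only on $x^{(1)}$ and $\|x\|$, so both sides vanish unless $\gamma_2,\dots,\gamma_d$ are even. In that case $\gamma_1\equiv j+j'\pmod2$, and the right side equals $\theta_j\theta_{j'}\mathbb E|c_jc_{j'}\omega^\gamma|$. This proves (9).

By (8) and (9),

$$\|\kappa_m^L\|_2^2\le k^{2-2m}d^{-2}\Big\|\sum_\Gamma T_\Gamma\prod_{a=1}^m\bar c_{\deg a}(x_a)\Big\|_2^2.$$

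All cross terms on the right are nonnegative. We may therefore extend the sum to all graphs, connected or not, in which vertex $0$ has degree two and the other degrees lie in $[2,L]$. By (3), the extended sum equals

$$\mathbb E_w\Big[(ww^T-I)\prod_{a=1}^m\phi(x_a;w)\Big].$$

Its squared norm is $\mathbb E[JK^m]$. Together with (7), this proves the lemma. ∎

The exact constant enters in the next step. Let $N=n/((1-\eta)k^2)=O(kd)$ and $e_D(z)=\sum_{m=0}^Dz^m/m!$.

**Lemma 3.** *If $k\|\bar u\|^2\le1+\eta$, then $\mathbb E[|J|\,e_D(N|K|)]\le Cd$.*

*Proof.* By (1), (2) and the concentration of $\|x\|$,

$$\lambda:=\mathbb E\bar c_2^2\le(1+\eta+o(1))\frac{a_3^2}k,\qquad\mathbb E\bar c_2^4\le\frac C{k^2}.$$

Write $K=\sum_{j,j'}K_{jj'}$, according to the Hermite degrees in $w$ and $w'$. The main term will be

$$\begin{aligned}K^\circ&=\frac\lambda4\,\mathbb E_\omega[\mathrm{He}_2(\langle w,\omega\rangle)\mathrm{He}_2(\langle w',\omega\rangle)]\\&=\lambda\,\frac{(\|w\|^2-d)(\|w'\|^2-d)+2(\langle w,w'\rangle^2-\|w\|^2-\|w'\|^2+d)}{4d(d+2)}.\end{aligned}$$

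*The remainder.* Let $x'$ be an independent copy of $x$, and let $\rho=\langle\omega,\omega'\rangle$. Then

$$\|K_{jj'}\|_2^2=\frac1{j!\,j'!}\,\mathbb E\big[(\bar c_j\bar c_{j'})(x)\,(\bar c_j\bar c_{j'})(x')\,\rho^{j+j'}\big].$$

Put $i=j+j'$ and recall that $\mathbb E|\rho|^i\le(i/d)^{i/2}$. By (1), $\|K_{jj'}\|_2\le4(i/d)^{i/4}$. If $i=5$, one index equals $2$, and Cauchy–Schwarz gives the better bound $Ck^{-1/2}d^{-5/4}$.

In the same way, $\|K_{22}-K^\circ\|_2^2=\frac14\mathbb E[\chi(x)\chi(x')\rho^4]$, where $\chi=\bar c_2^2-\lambda$ has mean zero. Condition on $\|x\|,\|x'\|$ and on the first coordinates $z,z'$ of $\omega,\omega'$. The conditional mean of $\rho^4$ is

$$z^4z'^4+\frac{6z^2z'^2(1-z^2)(1-z'^2)}{d-1}+\frac{3(1-z^2)^2(1-z'^2)^2}{d^2-1}.$$

This differs from a constant by $O(d^{-3})$ in $L^2$. Hence $\|K_{22}-K^\circ\|_2\le Ck^{-1}d^{-3/2}$.

We now apply hypercontractivity with $p=O(D)$, and sum over $i\le32D$:

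$$N\|K-K^\circ\|_p\le C\Big(\frac{D^2}{\sqrt d}+D^{5/2}\Big(\frac k{\sqrt d}\Big)^{1/2}+D^{9/2}\frac k{\sqrt d}\Big)=o(1).$$

Consequently, $e_D(N|K-K^\circ|)$ has bounded moments of every fixed order. So does $J/d$, again by hypercontractivity.

Since $e_D(a+b)\le e_D(a)e_D(b)$ for $a,b\ge0$, Hölder's inequality reduces the lemma to

$$\mathbb E\,e_D(N|K^\circ|)^{1+\eta}\le C.\tag{10}$$

*The main term.* Let $y=\|w\|^2/d-1$ and $y'=\|w'\|^2/d-1$, and let $\varrho$ be the cosine of the angle between $w$ and $w'$. These three variables are independent. On the event $|y|,|y'|\le\eta$,

$$(1+\eta)N|K^\circ|\le\beta\Big(\frac{dy^2}8+\frac{dy'^2}8+\frac{d\varrho^2}2+1\Big),\qquad\beta=(1+\eta)^3\frac{N\lambda}d.$$

Since $n\le(1-\epsilon)n_*$, our choice of $\eta$ gives $\limsup\beta<1$.

The even moments of $\sqrt d\,\varrho$ are at most those of $G$, so $\mathbb Ee^{\beta d\varrho^2/2}\le(1-\beta)^{-1/2}$. The chi-square bound $\Pr(|y|\ge z)\le2e^{-dz^2/8}$, valid for $0\le z\le1$, gives $\mathbb E[e^{\beta dy^2/8};|y|\le\eta]\le C$. This proves (10) on the event.

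The complement has probability at most $Ce^{-cd}$, while $\|e_D(N|K^\circ|)\|_4\le e^{CD\log d}$ by hypercontractivity. By Cauchy–Schwarz, its contribution is $o(1)$. ∎

We can now finish the proof. The event $k\|\bar u\|^2>1+\eta$ has probability at most $e^{-cd}$, so by (5) it contributes $o(1)$ to the sum in Lemma 1. Since $2n\le d^3$ for large $d$, Lemmas 2 and 3 bound the rest of that sum by $Ck^2/d+Cd^{-D}=o(1)$. This proves (4), and hence Theorem 1. ∎

## 5. Proof of Theorems 2 and 3

We treat both algorithms together. For SpectralMirror, define $e,P,Z_i,M$ as in Algorithm 1, using its own $\hat r$, the second half of the data, and $\psi=\operatorname{sgn}$. Set

$$t=\lim b_\psi\sqrt{n_2/n_*}.$$

Then $t^2=\alpha/\pi$ in Theorem 2, and $t^2=\alpha(1-2s)b_\psi^2$ in Theorem 3. In this section, asymptotic statements hold in probability, and matrix errors are in operator norm.

We need one fact about random matrices, proved in Appendix C.

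**Lemma 4.** *Let $\mathbf G$ be an $m\times d$ standard Gaussian matrix. Let $\Xi$ be deterministic and diagonal, with $d\operatorname{tr}\Xi^2\to1$ and $d\|\Xi\|\to0$. Then $W=\mathbf G^T\Xi\mathbf G-(\operatorname{tr}\Xi)I$ satisfies $\|W\|\le2+o(1)$, and its empirical spectral law tends to the semicircle law on $[-2,2]$.*

Let $U_1=PU$, and let $P_0$ be the projector onto $U_0=U\cap e^\perp\subseteq U_1$.

**Lemma 5.** *The vector $e$ is within $o(1)$ of $U$, so $\dim U_0=k-1$. Decompose $e^\perp=U_1\oplus(U+\mathbb Re)^\perp$. After a possible change of sign of $M$,*

$$M=M(t)+o(1),\qquad M(t)=\begin{pmatrix}tP_0&B^T\\B&W\end{pmatrix}.$$

*Here $W$ satisfies the conclusions of Lemma 4, and $B$ is independent of $W$, with i.i.d. $\mathcal N(0,1/d)$ entries.*

*Proof.* Given the profiles, $r=\mathbb E[YX]=k^{-1}\sum_\ell a_1(0,\|u_\ell\|)u_\ell/\|u_\ell\|$. The quantities $\|\hat\mu\|$, $\|\hat\Sigma-I\|$ and $\|\hat r-r\|$ are all $O(\sqrt{d/n})=O(k^{-3/2})$. Hence

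$$e=\operatorname{sgn}(a_1)V\mathbf 1/\sqrt k+O\big(\sqrt{k/d}+1/k\big).$$

The error is $o(k^{-1/2})$. Uniformly in $\ell$, it follows that

$$\beta_\ell:=\langle u_\ell,e\rangle=\frac{\operatorname{sgn}(a_1)+o(1)}{\sqrt k},\qquad\sigma_\ell:=\|Pu_\ell\|=1+o(1).$$

Condition on the profiles and the first batch. By (2),

$$\mathbb EM=\sqrt{\frac{n_2}d}\,\frac1k\sum_\ell\frac{\mathbb E[\psi(G)a_2(\beta_\ell G,\sigma_\ell)]}{\sigma_\ell^2}Pu_\ell u_\ell^TP=\pm tPVV^TP+o(1)=\pm tP_0+o(1).$$

Let the rows of $A$ and $\mathbf G$ hold the coordinates of the second-batch features in $U_1$ and $(U+\mathbb Re)^\perp$, and put $Z=\operatorname{diag}(Z_i)$. Then $\mathbf G$ is standard Gaussian and independent of $(A,Z)$. Also, $Z_i^2=\psi(\langle e,X_i\rangle)^2$ is independent of the $i$-th row of $A$.

Bernstein's inequality on a net of the unit sphere of $U_1$ shows that $A^TZ^2A/n_2=I+o(1)$. It also shows that the upper left block of $M$ is within $O(\sqrt{k/d})$ of its mean.

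Condition also on $(A,Z)$, and let $\Pi$ project onto the column span of $ZA$. The lower left block of $M$ is

$$\mathbf G^TZA/\sqrt{n_2d}=B\,(A^TZ^2A/n_2)^{1/2}=B+o(1),$$

where $B$ is a function of $\Pi\mathbf G$ with the stated law.

Take an independent copy $\mathbf G'$ and set $\tilde{\mathbf G}=(I-\Pi)\mathbf G+\Pi\mathbf G'$. This matrix is standard Gaussian and independent of $B$. With $\Delta=\Pi(\mathbf G-\mathbf G')$,

$$\mathbf G^TZ\mathbf G-\tilde{\mathbf G}^TZ\tilde{\mathbf G}=\Delta^T(\Pi Z\mathbf G)+(\Pi Z\tilde{\mathbf G})^T\Delta.$$

Each of $\Delta$, $\Pi Z\mathbf G$ and $\Pi Z\tilde{\mathbf G}$ is a bounded matrix of rank at most $k$ times a standard Gaussian matrix. Each therefore has norm $O(\sqrt d)$, and the difference is $O(d)=o(\sqrt{n_2d})$. Lemma 4, applied to $\tilde{\mathbf G}$ and $\Xi=Z/\sqrt{n_2d}$, now gives the last block. ∎

The matrix $M(t)$ undergoes the transition of Baik et al. (2005); see also Benaych-Georges and Nadakuditi (2011). We include the argument because the rank grows. Let $\Phi(t)=t+1/t$ for $t>1$, and $\Phi(t)=2$ for $t\le1$.

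**Lemma 6.** *With the sign convention of Lemma 5, the following hold.*

*(a) The spectrum of $M$ lies in $[-2-o(1),\Phi(t)+o(1)]$. If $t>1$, then $k-1$ eigenvalues equal $\Phi(t)+o(1)$, and the others are at most $2+o(1)$.*

*(b) Let $x\perp e$ be a unit vector. If $x^TMx\ge\Phi(t)-o(1)$, then $\|P_0x\|^2=(1-t^{-2})_++o(1)$. If $x^TMx\le-2+o(1)$, then $\|P_0x\|^2=o(1)$. Both statements are uniform in $x$.*

*Proof.* Fix $t'\in\mathbb R$ and $\zeta=z+1/z$ with $z>1$. The Stieltjes transform of the semicircle law at $\zeta$ is $1/z$. Since $k=o(d)$, Bernstein's inequality on a net gives $B^T(\zeta-W)^{-1}B=z^{-1}I+o(1)$.

The block $\zeta-W$ of $\zeta-M(t')$ is positive definite, and its Schur complement is $zI-t'P_0+o(1)$. Hence $M(t')$ has $k-1$ eigenvalues above $\zeta$ if $z<t'$, and none if $z>t'$. The same argument applies to $-M(t')$. This proves (a).

For (b), note that for every fixed $t'$,

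$$x^TM(t)x+(t'-t)\|P_0x\|^2=x^TM(t')x\le\Phi(t')+o(1).$$

In the first case, let $t'$ approach $t$ from both sides to get $\|P_0x\|^2=\Phi'(t)+o(1)$. In the second case, use

$$x^TM(t)x=x^TM(0)x+t\|P_0x\|^2\ge-2-o(1)+t\|P_0x\|^2.\qquad∎$$

*Proof of Theorem 2.* Let $\bar Z$ be the average of the $Z_i$. By (2), $\bar Z=o(1)$. Centering by $\hat\mu$ changes the weighted covariance by a matrix of rank at most two, and so does compression by $P$. Since $\|M\|=O(1)$ and $\|\hat\Sigma-I\|=O(\sqrt{d/n})$, we obtain

$$\hat M:=\sqrt{n_2/d}\,(\hat Q-\bar ZI)=M+E+o(1),\qquad\operatorname{rank}E\le4,$$

with $E$ symmetric. The selection rule is invariant under shifts and nonzero scalings. We may therefore apply it to $\hat M$, with the sign convention of Lemma 5. The spectral law of $\hat M$ tends to the semicircle law, so its median is $o(1)$.

Suppose that $t>1$. By Lemma 6(a) and interlacing, $\hat M$ has at least $k-5$ eigenvalues above $\Phi(t)-o(1)$, and at most four below $-2-o(1)$. Its top $k-5$ eigenvectors are therefore selected. Their span meets $\ker E\cap e^\perp$ in dimension at least $k-10$. On this intersection, Lemma 6(b) gives $\|P_0x\|^2=1-t^{-2}+o(1)$ for all unit $x$. Hence the overlap tends to $1-t^{-2}$.

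Suppose that $t\le1$. Since $k=o(d)$, every selected eigenvalue has modulus at least $2-o(1)$. Apply the same intersection argument separately to the positive and the negative ones. Lemma 6(b) shows that the overlap tends to $0$.

In both cases, the final multiplication by $\hat\Sigma^{-1/2}$ moves the subspace by $o(1)$. ∎

*Proof of Theorem 3.* Here $t>1$. By Lemma 6, all principal angles between $U_0$ and $\operatorname{span}(o_2,\dots,o_k)$ have squared cosine $1-t^{-2}+o(1)$. Also, $U$ is within $o(1)$ of $U_0\oplus\mathbb Re$. With $O=[o_1,\dots,o_k]$, it follows that $S:=V^TOO^TV\succeq cI$.

Condition on the profiles and the first two batches. The summand in line 5 is $Y_i$ times the third Hermite tensor of $X_i$, contracted with $o_a$ and $o_b$. Therefore

$$T:=\mathbb E\hat T=\frac1k\sum_\ell\frac{a_3(0,\|u_\ell\|)}{\|u_\ell\|^3}\,u_\ell\,(O^Tu_\ell\otimes O^Tu_\ell)^T.$$

The vectors $O^Tu_\ell\otimes O^Tu_\ell$ have Gram matrix $S\circ S$, which is at least $c^2I$ by the Schur product theorem. Thus $T$ has column span $U$, and its $k$-th singular value is at least $c'/k$.

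We split $\hat T-T$ into two parts. Its component in $U+\operatorname{span}O$ has at most $2k^3$ entries, each of variance at most $6/n_3$. Its norm is therefore $O(\sqrt{k^3/n})=O(d^{-1/2})$.

The orthogonal component is $\mathbf G^T\mathbf F/n_3$. Here $\mathbf F$ has rows $Y_i\operatorname{vec}(O^TX_iX_i^TO-I)$, and $\mathbf G$ is an independent standard Gaussian matrix. The matrix $\mathbf F^T\mathbf F/n_3$ has a mean of norm $2$, and mean squared Frobenius fluctuation $O(k^4/n)=o(1)$. So $\|\mathbf F\|=O(\sqrt n)$, and this component has norm $O((\sqrt d+k)/\sqrt n)=O(k^{-3/2})$.

Wedin's theorem now gives $\sin d_P(U,\hat U)\le Ck\|\hat T-T\|=O(k/\sqrt d+k^{-1/2})$. ∎

*Remark.* Lemma 5 uses the fact that every profile is correlated with $r$. This can fail for special mixtures. Take orthonormal $w_1,w_2,w_3$, profiles $(w_1-w_2)/\sqrt2$, $(w_2-w_3)/\sqrt2$, $w_3$, and weights proportional to $(\sqrt2,\sqrt2,1)$. Then $r\propto w_1$.

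In $\mathbb E[Y\operatorname{sgn}\langle r,X\rangle(XX^T-I)]$, the first classifier contributes a matrix supported on $\operatorname{span}(w_1,w_2)$. The other two together contribute a multiple of $w_1w_2^T+w_2w_1^T$. So $w_3$ is invisible, contrary to Lemma 4 of Sun et al. at zero mean, whose proof takes each $\langle u_\ell,r\rangle$ to be positive. Our results do not rely on that lemma.

## 6. Conclusions

For a uniform mixture of many random classifiers, low-order estimators recover only one direction below $k^3d/a_3^2$ samples, and two rounds of mirroring recover the whole span above it. The original mirror is within a factor $\pi$ of this threshold, and a factor of order $k$ above the information-theoretic one.

Several questions remain. Our lower bound uses the symmetry between components, so the constant for unequal weights is open. When $k$ reaches $\sqrt d$, the terms of degree three in Lemma 3 are no longer negligible, and we do not expect $n_*$ to remain the threshold. We have also not optimized the range of $D$.

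## References

- Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. and Zdeborová, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. arXiv:1806.05451.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Benaych-Georges, F. and Nadakuditi, R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Cai, T., Han, R. and Zhang, A. (2022). On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. *Electron. J. Probab.* 27.
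- Chen, A., De, A. and Vijayaraghavan, A. (2022). Algorithms for learning a mixture of linear classifiers. *ALT*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
- Diakonikolas, I., Kane, D. and Sun, Y. (2023). SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.
- Fu, D., Jones, C., Sohn, Y. and Wein, A. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Koehler, F. and Mossel, E. (2022). Reconstruction on trees and low-degree polynomials. arXiv:2109.06915.
- Krzakala, F., Mergny, P. and Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
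- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- Lu, Y. M. and Li, G. (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9.
- Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Sedghi, H., Janzamin, M. and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*.
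- Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
- Sun, Y., Ioannidis, S. and Montanari, A. (2014). Learning mixtures of linear classifiers. *ICML*; arXiv:1311.2547.
- Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. *AISTATS*.

## Appendix A. Proof of Lemma 1 (Cumulant Bound)

Given the profiles, a sample $z=(x,y)$ has density $1+H(z)$ with respect to $\nu$, where $H(z)=yh(x)$. Let $F=\sum_{|S|\le D}F_S$ be the Hoeffding decomposition under $\nu^n$. Thus $F_S$ depends only on the samples in $S$, and has mean zero in each of them. In this appendix, $L^2$ norms are taken under powers of $\nu$.

For a mean-zero function $H'$ with $|H'|\le1$, let $\mathbb E_{H'}$ denote expectation under the product density $\prod_i(1+H'(z_i))$. Define

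$$F_S^{H'}=\sum_{T\supseteq S}\int F_T\prod_{i\in T\setminus S}H'(z_i)\,\nu(dz_i),\qquad\mathcal B(H')=\sum_S(1-\eta)^{|S|}\|F_S^{H'}\|_2^2.$$

In particular, $F_\emptyset^{H'}=\mathbb E_{H'}F$.

**Step 1: cumulant expansion.** Let $\mathbb E'$ denote expectation conditional on $\bar u$. The moment–cumulant recursion reads

$$\mathbb E'\Big[\Theta\prod_{i\in T}H(z_i)\Big]=\sum_{S\subseteq T}\kappa_{|S|}(x_S)\prod_{i\in S}y_i\cdot\mathbb E'\prod_{i\in T\setminus S}H(z_i),$$

with $\kappa_0=0$. Integrating against $F_T$ and summing over $T$ gives

$$\mathbb E'\langle F,\Theta\rangle=\sum_S\Big\langle\mathbb E'F_S^H,\ \kappa_{|S|}\prod_{i\in S}y_i\Big\rangle_{L^2}.$$

By Cauchy–Schwarz, Jensen's inequality and $\binom nm\le n^m/m!$, it suffices to show that

$$\mathbb E\mathcal B(H)\le(1+o(1))\,\mathbb E\|F\|_F^2.\tag{11}$$

**Step 2: densities close to one.** Suppose that $|H'|\le\eta$, and put

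$$\Psi=\sum_S(1-\eta)^{|S|}\frac{F_S^{H'}}{\prod_{i\in S}(1+H'(z_i))}.$$

Under $\mathbb E_{H'}$, each summand has mean zero in each of its variables. The summands are therefore orthogonal, and $\mathbb E_{H'}\|\Psi\|_F^2\le\mathcal B(H')$.

When a summand is paired with $F$, its denominator cancels the densities of the samples in $S$, and only the terms $F_T$ with $T\supseteq S$ survive. Hence $\mathbb E_{H'}\langle F,\Psi\rangle=\mathcal B(H')$. By Cauchy–Schwarz,

$$\mathcal B(H')\le\mathbb E_{H'}\|F\|_F^2.\tag{12}$$

**Step 3: clipping.** Let $\tilde H$ be $H$ clipped to $[-\eta,\eta]$. It is odd in $y$, so it has mean zero. For each fixed $x$, the variables $g(\langle u_\ell,x\rangle)$ are independent and symmetric. By Hoeffding's inequality, for every $z$,

$$\Pr(\tilde H(z)\ne H(z))\le\varepsilon_k:=2e^{-k\eta^2/2}.$$

Put $\mathcal A=\sum_S\|F_S\|_2$. Each product $\langle F_S,F_T\rangle$ involves at most $2D$ samples, so

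$$\big|\mathbb E\,\mathbb E_{\tilde H}\|F\|_F^2-\mathbb E\|F\|_F^2\big|\le2D\,4^D\varepsilon_k\mathcal A^2.\tag{13}$$

Also, $\|F_S^H-F_S^{\tilde H}\|_2\le D\mathcal A\|H-\tilde H\|_2$, and there are at most $(n+1)^D$ sets $S$. Hence

$$\mathbb E\Big(\sqrt{\mathcal B(H)}-\sqrt{\mathcal B(\tilde H)}\Big)^2\le(n+1)^DD^2\varepsilon_k\mathcal A^2.\tag{14}$$

Finally, the map $(F_S)\mapsto(F_S^{\tilde H})$ is inverted by the same map with $-\tilde H$. Therefore $\mathcal A\le2^D\sum_S\|F_S^{\tilde H}\|_2$, and $\mathcal A^2\le8^D(n+1)^D\mathcal B(\tilde H)$.

Since $D\log d=o(k)$, the right sides of (13) and (14) are $o(1)\,\mathbb E\mathcal B(\tilde H)$. Combining them with (12), applied to $\tilde H$, proves (11). ∎

## Appendix B. Proof of (7) (Truncation of the Diagram Series)

Let $\mathcal G$ be the set of $(x_1,\dots,x_m)$ with $|\langle\omega_a,\omega_b\rangle|\le d^{-1/4}$ for all $a\ne b$. Its complement has probability at most $D^2e^{-\sqrt d/2}$.

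There are at most $m^{2q}$ multigraphs on $\{0,\dots,m\}$ with $q$ edges. For each of them, the multinomial theorem gives

$$\frac{\prod_a\sqrt{(\deg a)!}}{\prod_{a<b}\Gamma_{ab}!}=\prod_a\Big(\frac{(\deg a)!}{\prod_b\Gamma_{ab}!}\Big)^{1/2}\le m^q.$$

By (1) and (8), for large $d$, the graphs with $q$ edges together contribute at most $D^{3q}$ to (6) in Frobenius norm. On $\mathcal G$, they contribute at most $(D^3d^{-1/4})^q\le d^{-q/8}$.

We check that (6) equals $\kappa_m$ on $\mathcal G$. Take $\omega_0$ in the nonempty open subset of the sphere where $|\langle\omega_0,\omega_a\rangle|<d^{-1/4}$ for all $a\ge1$. For any labels $\ell_0,\dots,\ell_m$, the correlation matrix of $(\xi_{\ell_a}(\omega_a))_a$ is within $o(1)$ of the identity. Its density relative to independent Gaussians is thus square integrable.

Parseval's identity then extends (3) to square-integrable $\phi_a$, for this family and all its subfamilies. The count above gives absolute convergence, so the cumulant is the sum over connected graphs. Both sides are quadratic forms in $\omega_0$ that agree on an open subset of the sphere. Hence the matrices agree.

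Every graph omitted from $\kappa_m^L$ has more than $16D$ edges. Therefore $\|\kappa_m-\kappa_m^L\|_F\le d^{-2D}$ on $\mathcal G$.

Every retained graph has at most $16D^2$ edges. With (5), this gives $\|\kappa_m-\kappa_m^L\|_F\le e^{CD^2\log d}$ everywhere. Since $D^2\log d=o(\sqrt d)$, the complement of $\mathcal G$ contributes at most $d^{-4D}$ to the squared norm. ∎

## Appendix C. Proof of Lemma 4 (Weighted Wishart Matrices)

We compare moments, in the manner of Bandeira and van Handel (2016) and Cai et al. (2022).

Expand $\mathbb E\operatorname{tr}W^p$ by Wick's formula. Since $W$ is centered, no pairing joins the two Gaussian entries within one factor. A pairing therefore groups the $p$ factors into cycles of lengths $j_1,\dots,j_v\ge2$. It contributes

$$d^{\,q}\prod_{i=1}^v\operatorname{tr}\Xi^{j_i},$$

where $q$ is the number of free column indices. Euler's formula gives $q\le p-v+1$.

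**The norm.** Let $m'=\lceil\operatorname{tr}\Xi^2/\|\Xi\|^2\rceil$. Then $|\operatorname{tr}\Xi^j|\le m'\|\Xi\|^j$ for $j\ge2$. Hence $\mathbb E\operatorname{tr}W^p\le\mathbb E\operatorname{tr}W'^p$, where

$$W'=\|\Xi\|\,(\mathbf G'^T\mathbf G'-m'I)$$

and $\mathbf G'$ is an $m'\times d$ standard Gaussian matrix.

We have $m'/d\to\infty$ and $\|\Xi\|\sqrt{m'd}\to1$. For $p=2\lceil\log^2d\rceil$, the singular value bound of Section 2.3 gives $(\mathbb E\|W'\|^p)^{1/p}\le2+o(1)$. Since $d^{1/p}\to1$, the same bound holds for $W$.

**The spectral law.** Fix $p$. The pairings in which all cycles have length two give the moments of a matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $\operatorname{tr}\Xi^2$. Every other pairing has $v<p/2$, and contributes at most

$$d\,(d\|\Xi\|)^{p-2v}(d\operatorname{tr}\Xi^2)^v=o(d).$$

Thus $d^{-1}\mathbb E\operatorname{tr}W^p$ tends to the corresponding semicircle moment. By the Gaussian Poincaré inequality,

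$$\mathrm{Var}(d^{-1}\operatorname{tr}W^p)\le(2p/d)^2\,\mathbb E\|\Xi\mathbf GW^{p-1}\|_F^2=O(d^{-2}).$$

So the moments also converge in probability. ∎

## Appendix D. Proof of Proposition 1 (Statistical Threshold)

**Upper bound.** Let $\chi(z)=\mathbb Eg(z/2+\sqrt3G/2)-a_1z/2$. This function is odd and Lipschitz. Its Hermite coefficients are $2^{-j}a_j$ for $j\ge3$, and zero otherwise.

For a unit vector $w$, put $\hat{\mathcal L}(w)=n^{-1}\sum_iY_i\chi(\langle w,X_i\rangle)$, and let $\mathcal L(w)$ be its mean given the profiles. By symmetrization and contraction,

$$\sup_w|\hat{\mathcal L}(w)-\mathcal L(w)|=O_P(\sqrt{d/n})=o_P(1/k).$$

Let $\rho_\ell=\langle w,u_\ell\rangle/\|u_\ell\|$ and $\Upsilon(\rho)=\sum_{j\ge3}a_j^2(\rho/2)^j/j!$. Then $\Upsilon(1)>0$ and $|\Upsilon(\rho)|\le\Upsilon(1)\rho^2$. Also, $g(\sigma G)\to g(G)$ in $L^2$ as $\sigma\to1$. The Hermite expansion therefore gives, uniformly in $w$,

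$$k\mathcal L(w)=\sum_\ell\Upsilon(\rho_\ell)+o_P(1)\le\Upsilon(1)\|P_Uw\|^2+o_P(1).$$

Let $\hat U$ be spanned by an orthonormal frame that maximizes $\sum_{\ell\le k}\hat{\mathcal L}(w_\ell)$. The frame $V(V^TV)^{-1/2}$ attains $\Upsilon(1)-o_P(1)$. The maximizer attains at most $\Upsilon(1)\,\mathrm{ov}(\hat U)+o_P(1)$. Hence $\mathrm{ov}(\hat U)\to1$.

**Lower bound.** Bounding relative entropy by chi-square divergence from $\nu$, the mutual information between $V$ and the data is at most $n\,\mathbb Eh(X)^2\le n/k$.

If $\hat U$ were independent of $V$, then $d\operatorname{tr}(P_{\hat U}VV^T)$ would be chi-square with $k^2$ degrees of freedom. The Donsker–Varadhan inequality thus gives

$$\frac d4\,\mathbb E\operatorname{tr}(P_{\hat U}VV^T)\le\frac nk+k^2.$$

Dividing by $kd/4$ and using $\|VV^T-P_U\|=o_P(1)$ completes the proof. ∎
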